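# Penalized pseudo-likelihood can need nearly quadratically many observations on incoherent Ising networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many observations penalized pseudo-likelihood needs to recover exactly the graphs of a fixed number of Ising models on $p$ nodes. The models are fitted with unpenalized main effects, either separately with an $\ell_1$ penalty or jointly with the hierarchical penalty of Guo et al. (2015). Existing guarantees require order $q^3\log p$ observations, where $q$ is the total number of edges. We show that the correct exponent is 2. Under signal strength, dependency and incoherence conditions, stated in the $\pm1$ coding, order $q^2\log p$ observations per category suffice. Conversely, for every $\zeta\in(0,1)$ we construct networks satisfying these conditions on which, with $q^{2-\zeta}$ observations and probability tending to one, no local optimum has the correct graphs for any value of the tuning parameter. The networks have $q\asymp p$, an arbitrarily small incoherence constant, and degrees and weights bounded independently of $p$. Other methods recover them from $O(\log p)$ observations.

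## 1. Introduction

Binary data such as legislative votes are often summarized by a Markov network, whose edges record conditional dependence [Banerjee, El Ghaoui and d'Aspremont (2008)]. Since the likelihood is intractable, the network is usually estimated from the conditional distributions of the nodes. One may fit a logistic regression at each node and reconcile the results afterwards. One may also add these regressions into a single pseudo-likelihood with one parameter per edge [Höfling and Tibshirani (2009)]. Guo et al. (2015) extended the second approach to several categories of data, linking the categories through the hierarchical penalty of Zhou and Zhu (2007).

The guarantees for the two approaches are far apart. Under dependency and incoherence conditions, nodewise regression needs order $d^3\log p$ observations, where $d$ is the maximum degree [Ravikumar, Wainwright and Lafferty (2010)]. For the single pseudo-likelihood, Xue, Zou and Cai (2012) and Guo et al. (2015) require order $q^3\log p$, where $q$ counts all edges. On a connected graph of bounded degree, this is the difference between $\log p$ and $p^3\log p$.

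The lower bounds we know of do not explain this gap. For bounded degrees and weights bounded away from zero and infinity, the information-theoretic requirement is of order $\log p$ [Santhanam and Wainwright (2012)], and efficient algorithms attain it [Bresler (2015), Klivans and Meka (2017)]. Bento and Montanari (2009) showed that nodewise regression can fail, but their examples violate incoherence. It is therefore natural to expect that a better proof would replace $q$ by $d$. Li et al. (2015), whose general theory of $\ell_1$ penalization also depends on total sparsity, list such a refinement for bounded degrees as a direction for further work.

Our main result is that this replacement is impossible for the $\ell_1$ and hierarchical pseudo-likelihood estimators. Under the conditions of Section 2.2, the exponent 3 can be lowered to 2 by a standard argument. It cannot be lowered further, even for bounded degrees and the best possible tuning. In our examples the sample size must be nearly as large as the number of all pairs of nodes.

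The obstruction is shrinkage bias. Because the regressions share parameters, biases of order $\lambda$ on many edges can accumulate into a bias of nearly $\lambda\sqrt q$ on one edge. Incoherence keeps this bias from creating a false edge to first order. Its second-order effect, of size nearly $\lambda^2q$, does create one unless $\lambda$ is about $1/q$ or smaller. The main difficulty is to obtain the accumulation while preserving incoherence, which requires an unbounded bias to cancel at every absent edge. We enforce this by local symmetries.

Section 2 describes the estimators and states the results. Section 3 constructs the networks, and Section 4 discusses the scope of the findings. The proofs are in the Appendix.

## 2. Model and main results

### 2.1. Problem setup and estimators

For $x\in\{-1,1\}^p$, identify a parameter $\theta$ with the polynomial
$$\theta(x)=\sum_j\theta_jx_j+\sum_{j<l}\theta_{jl}x_jx_l,$$
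ignoring additive constants. An index $e$ is a node or a pair, $x_e$ is its monomial, and $\partial_j\theta=\theta_j+\sum_{l\ne j}\theta_{jl}x_l$.

There are $K\ge2$ independent categories, with $K$ fixed. Category $k$ supplies $n$ independent observations from the law proportional to $\exp\bar\theta^{(k)}(x)$. With $\hat{\mathrm E}_k$ denoting the sample average, let
$$\ell_k(\theta)=\sum_j\hat{\mathrm E}_k\big[\log\cosh\partial_j\theta-X_j\,\partial_j\theta\big].$$
The estimators are the local minimizers of
$$\sum_{k=1}^K\ell_k(\theta^{(k)})+\lambda\sum_{\text{pairs }e}|\theta_e|_1^{\,a},\qquad |\theta_e|_1=\sum_{k=1}^K|\theta^{(k)}_e|. \tag{2.1}$$
The choices $a=1$ and $a=1/2$ give the separate and joint methods of Guo et al. (2015). Passing to their $\{0,1\}$ coding only reparameterizes the main effects and rescales the interactions and $\lambda$.

Let $S_k$ be the edge set of category $k$, and put $S_\cap=\bigcap_kS_k$, $S_\cup=\bigcup_kS_k$ and $q=|S_\cup|\ge1$. Call an estimate *correct* if its edge sets are exactly $S_1,\dots,S_K$.

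### 2.2. Regularity conditions

Let $T_k$ consist of $S_k$ and the main effects. Suppressing $k$, define
$$Q(\varphi,\psi)=\sum_j\mathrm E\big[\operatorname{sech}^2(\partial_j\bar\theta)\,\partial_j\varphi\,\partial_j\psi\big],\qquad U(\varphi,\psi)=\sum_j\mathrm E[\partial_j\varphi\,\partial_j\psi].$$
We also regard these forms as matrices in the monomial basis. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The following conditions are imposed in every category, with positive constants independent of $p$.

**(A)** *Signal strength.* $|\bar\theta_e^{(k)}|\ge\gamma_{\min}$ on $S_k$, and $|\bar\theta_e^{(k)}|\le\gamma_{\max}$ on $S_k\setminus S_\cap$.

**(B)** *Dependency.* $Q_{TT}\succeq\tau_{\min}I$ and $U_{TT}\preceq\tau_{\max}I$.

**(C)** *Incoherence.* $\|Q_{T^cT}Q_{TT}^{-1}\|_\infty\le\iota<1$. For $a=1/2$ we also require $\iota^2(K-1)\gamma_{\max}<\gamma_{\min}$.

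These conditions differ from those of Guo et al. (2015) in two ways. First, their incoherence bound has 4 in place of $K-1$, so it implies ours when $K\le5$. We use $K-1$ because an edge absent from one category may be present in all the others. Our examples can be made to satisfy both bounds.

Second, their appendix simplifies the estimator by dropping main effects in the $\{0,1\}$ coding. The proof of Theorem 1 applies to that variant too, with $T_k=S_k$. Theorem 2 concerns the estimator with main effects, which is the one they fit, and we do not claim it for the variant.

### 2.3. The sample size requirement

**Theorem 1 (Sufficiency).** *Let $a\in\{1/2,1\}$ and assume (A)–(C). There are constants $C_1,C_2,C_3$ with the following property. If $\lambda=C_1\sqrt{(\log p)/n}$ and $n\ge C_2q^2\log p$, then with probability at least $1-1/p$ criterion (2.1) has a correct local minimizer satisfying*
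$$\sum_k\|\hat\theta^{(k)}_{S_k}-\bar\theta^{(k)}_{S_k}\|_2\le C_3\sqrt{q(\log p)/n}.$$

**Theorem 2 (Necessity).** *Fix $K\ge2$, $\zeta\in(0,1)$ and $\iota\in(0,K^{-1/2})$. There is a sequence of collections of $K$ Ising models with $q\asymp p\to\infty$, zero main effects, and degrees and weights bounded in terms of $K,\zeta,\iota$. They satisfy (A)–(C) with this $\iota$ and with $\gamma_{\min}=\gamma_{\max}$. For both $a=1/2$ and $a=1$, the following hold with probability tending to one.*

*(i) If $n\to\infty$ and $n\le q^{2-\zeta}$, there is no $\lambda\ge0$ for which (2.1) has a correct local minimizer.*

*(ii) If $\lambda\asymp\sqrt{(\log p)/n}$ and $q^2\log p\le n\le q^{O(1)}$, every correct local minimizer estimates some single interaction with error at least $q^{-\zeta}\sqrt{q(\log p)/n}$.*

Part (i) holds simultaneously for all $\lambda$, so it covers any data-driven tuning and any initialization. Part (ii) shows that the error bound of Theorem 1, which concerns all $q$ edges together, is nearly attained on one edge.

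## 3. Construction of the networks

The construction has parameters $t\in(0,1/4]$, a large integer $b$ and a small $\varepsilon>0$, chosen in that order and independent of $p$. Put
$$\alpha=\operatorname{artanh}t,\qquad\beta=\operatorname{artanh}(t/\sqrt b),\qquad\rho=t^2\sqrt b/2,$$
and assume $\rho>1$.

### 3.1. A tree of dimers

A *dimer* $i$ consists of two nodes with values $X_i',X_i''$. Write $\sigma_i=(X_i'+X_i'')/2$ and $y_i=(X_i'-X_i'')/2$. The dimer is either *intact*, with $\sigma_i=\pm1$ and $y_i=0$, or *broken*, with $\sigma_i=0$ and $y_i=\pm1$.

Take a tree of height $R\ge10$. Its root $0$ has one child $o$, and every vertex at levels $1,\dots,R-1$ has $b$ children. Write $|v|$ for the level of $v$ and $v^\uparrow$ for its parent. Each vertex $v$ carries a *block* of two dimers, $v+$ and $v-$. For $v\ne0$ set
$$A_v=\sigma_{v+}+\sigma_{v-},\qquad D_v=\sigma_{v+}-\sigma_{v-},$$
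and define $\tilde A_v,\tilde D_v$ in the same way from the $y$'s. At the root set $D_0=\sigma_{0+}+\sigma_{0-}$. Let
$$F_{0\pm}=0,\qquad F_{v\pm}=\alpha D_{v^\uparrow}\pm\beta\sum_{w:\,w^\uparrow=v}A_w\quad(1\le|v|<R),\qquad F_{v\pm}=\beta D_{v^\uparrow}\quad(|v|=R).$$
Write $F_i=\sum_lJ_{il}\sigma_l$, and put $t_{il}=\tanh J_{il}$ and $\varepsilon_i=\varepsilon/\prod_l\cosh J_{il}$. The array $J$ is not symmetric. The *tree model* is
$$\begin{aligned}\bar\theta={}&\sum_i\big(y_i^2\log\varepsilon_i+y_iF_i\big)+\varepsilon\sum_{v\ne0}y_{v+}y_{v-}+\varepsilon\sum_{\text{siblings }\{v,w\}}\tilde A_v\tilde A_w\\&+\varepsilon^2\sum_{|w|=R}D_{w^\uparrow}A_w-\chi\sum_{|v|=R-1}D_v\tilde D_v,\end{aligned}\tag{3.1}$$
where $\chi=O(\varepsilon^2)$ is specified in Section 3.2. This is an Ising model without main effects.

Call two distinct dimers *adjacent* if they lie in the same nonroot block, in sibling blocks, or in the blocks of a parent and child. The nonzero weights are:

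- $-\frac12\log\varepsilon_i$ within dimer $i$;
- $\pm\varepsilon/4+O(\varepsilon^2)$ between adjacent dimers at the same level;
- $(\pm\alpha\pm\beta)/4$ between a parent and a nonleaf child;
- $(\varepsilon^2+2\beta)/4,\ \varepsilon^2/4,\ \varepsilon^2/4,\ (\varepsilon^2-2\beta)/4$, up to a common sign, between a leaf dimer and a dimer of its parent.

Thus, for small $\varepsilon$, adjacent dimers are completely joined and the smallest absolute weight is $\varepsilon^2/4$. The degree is at most $8b+3$, and the number of edges is of order $b^R$.

Broken dimers are rare, so the $\sigma_i$ are nearly independent. The form $Q$, however, weights configurations near dimer $i$ by its breaking rate, which is roughly proportional to $\cosh F_i$. Under this weighting, a dimer above $i$ has correlation $\pm t^2/\sqrt b$ with each of the $2b$ dimers below it. This is what lets the bias grow by a factor of order $t^2\sqrt b$ at each level.

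### 3.2. Symmetries

A *symmetry* is a signed permutation of the nodes that preserves $\bar\theta$. It also preserves $Q$.

For a vertex $v\neq0$, let $g_v$ exchange the dimers $v+$ and $v-$. In each child block, let it exchange the two dimers and reverse all four signs. It negates $D_v,\tilde D_v$ and the children's $A_w,\tilde A_w$, and fixes the other such variables. Let $g_0$ negate $\sigma_{0+},\sigma_{0-},A_o,\tilde A_o$.

Together with the two maps $y_{0+}\mapsto-y_{0+}$ and $y_{0-}\mapsto-y_{0-}$, these commuting involutions generate a group $\Gamma$ of symmetries. Using local symmetries to force expectations to vanish is familiar from lattice gauge theory [Elitzur (1975)]. The exchanges resemble those in the graphs of Cai, Fürer and Immerman (1992).

We also use the map $\kappa$ that negates $\sigma_i$ at even levels and $y_i$ at odd levels. It preserves the first line of (3.1). We choose $\chi$ so that
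$$\text{the marginal law of levels }0,\dots,R-1\text{ is invariant under }\kappa.\tag{3.2}$$
To do so, sum out the children of a vertex $v$ at level $R-1$. This gives a factor $Z(D_v,\tilde D_v)$ that is unchanged when both arguments are negated. Both arguments are nonzero only if $|D_v|=|\tilde D_v|=1$. Hence, for
$$\chi=\tfrac12\log\{Z(1,1)/Z(1,-1)\},$$
the function $\log Z-\chi D_v\tilde D_v$ is even in each argument, which gives (3.2). Without the $\varepsilon^2$ term in (3.1), $Z$ would already be invariant under $\kappa$. Therefore $\chi=O(\varepsilon^2)$.

### 3.3. The categories

Category 1 is the disjoint union of tree models of heights $R_0,R_0+1,\dots,R$ and of $b^R$ pairs of isolated nodes. Here $R_0$ is fixed and $R\to\infty$.

The other categories are identical. They give weight $\gamma\le\varepsilon^2/4$ to every edge of category 1. They also contain *individual links* of weight $\gamma'\le\gamma$: one joining each isolated pair, and one in each tree joining a node of $0+$ to a node of $0-$. Thus $q\asymp p\asymp b^R$, and (A) holds with $\gamma_{\min}=\gamma_{\max}=\gamma'$.

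The isolated pairs will rule out very small and very large values of $\lambda$. Every other value will be ruled out by a tree of suitable height.

## 4. Concluding remarks

Under (A)–(C), the worst-case sample size for exact recovery by (2.1) has exponent 2 in the number of edges. Bounding the degrees and weights, or asking for a smaller incoherence constant, does not give a smaller exponent valid for all such bounds. The hierarchical penalty does not help in this worst case, although it admits many local minimizers and we allow any of them to be chosen.

The constants in the construction are very large and depend on $\zeta$. The result thus limits what can be deduced from the usual conditions, and does not predict the behavior on a particular data set. We have not determined the exponent for a given degree bound. The lower bound also does not cover estimates that are subsequently thresholded or refitted, or penalties such as SCAD that leave large coefficients unshrunk.

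## Appendix: Proofs

Part I states two properties of the tree model and proves the theorems. Part II proves those properties.

### Part I: Propositions and proof of Theorems 1 and 2

Both propositions concern one tree model, with $t,b$ fixed and $\varepsilon$ sufficiently small, independently of $R$.

**Proposition 1.** $\|Q_{T^cT}Q_{TT}^{-1}\|_\infty\le5t$.

The quadratic term of the population gradient at $\bar\theta+\delta$, in direction $\varphi$, is
$$B(\varphi;\delta)=-\sum_j\mathrm E\big[\tanh(\partial_j\bar\theta)\operatorname{sech}^2(\partial_j\bar\theta)(\partial_j\delta)^2\,\partial_j\varphi\big].$$
Let $f$ be the pair carrying the individual link at the root. For $\delta$ supported on $T$, define
$$\Phi(\delta)=B(x_f;\delta)-Q_{fT}Q_{TT}^{-1}\big(B(x_e;\delta)\big)_{e\in T}.$$
Proposition 1 and the degree bound give
$$|\Phi(\delta)-\Phi(\delta')|\le C\|\delta-\delta'\|_\infty(\|\delta\|_\infty+\|\delta'\|_\infty).\tag{A.1}$$

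**Proposition 2.** *There is $R_0$ such that the following holds for $R\ge R_0$. Let $W$ be positive and nonincreasing. Set $\bar s_e=\operatorname{sgn}(\bar\theta_e)W(|\bar\theta_e|)$ on edges and $\bar s_e=0$ on main effects. Then $h=Q_{TT}^{-1}\bar s$ satisfies*
$$\Phi(h)\ge2^{-10}\rho^{2R-2}\|\bar s\|_\infty^2.$$

**Proof of Theorem 1.** We use the restricted-problem argument of Ravikumar, Wainwright and Lafferty (2010) and Guo et al. (2015). As in Li et al. (2015), it works once $q\lambda$ is small. We apply incoherence to the population matrix only, which avoids the cubic requirement.

By Hoeffding's inequality, with probability at least $1-1/p$, all entries of $\nabla\ell_k(\bar\theta^{(k)})$ and all entrywise sampling errors of $Q$ and $U$ are at most $\nu_0=C_0\sqrt{(\log p)/n}$. Take $C_1\ge C_0$. By increasing $C_2$ we can make $q\lambda$ as small as needed.

Restrict each $\theta^{(k)}$ to $T_k$. The problem splits into one piece for the nodes covered by $S_\cup$, with at most $m=3q$ coordinates per category, and one piece with $m=1$ for each other node. In a piece, consider the ball $\|\theta-\bar\theta\|_2\le M_1\lambda\sqrt m$.

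On this ball each $\partial_j\theta$ changes by $O(M_1q\lambda)$, and the penalty is smooth with Hessian of norm $O(\lambda)$. The sampling errors of $Q_{TT}$ and $U_{TT}$ have spectral norm at most $3q\nu_0$. So the objective is $\tau_{\min}/2$-strongly convex on the ball. Its gradient at the center has norm $O(\lambda\sqrt m)$. For a large constant $M_1$ it therefore has an interior minimizer $\hat\theta$. This point is correct and satisfies the stated error bound.

Put $\delta=\hat\theta^{(k)}-\bar\theta^{(k)}$. The coefficients of $\partial_j\delta$ have $\ell_1$ norm $O(q\lambda)$, and $\hat{\mathrm E}_k(\partial_j\delta)^2=O(q\lambda^2)$ by (B). Taylor expansion gives, for every $e$,
$$|\nabla_e\ell_k(\hat\theta^{(k)})-(Q\delta)_e|\le\nu_0+Cq\lambda^2.$$
Stationarity on $T_k$ and (C) then give, for $e\notin T_k$,
$$|\nabla_e\ell_k(\hat\theta^{(k)})|\le\iota a\lambda\gamma_{\min}^{a-1}+2\nu_0+Cq\lambda^2.$$
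For $a=1$ the slope of the penalty in this coordinate is $\lambda$. For $a=1/2$ it is infinite if $e\notin S_\cup$, and otherwise at least $\frac12\lambda\{(K-1)\gamma_{\max}\}^{-1/2}-Cq\lambda^2$.

By (C), the slope strictly exceeds the gradient if we take $C_1$ and then $C_2$ large. By continuity, setting the coordinates outside the $T_k$ to zero cannot increase the objective near $\hat\theta$. Hence $\hat\theta$ is a local minimizer of (2.1). ∎

**Proof of Theorem 2.** Put $\eta=\zeta/40$ and $t=\iota/5$. Choose $b$ so large that $\rho\ge b^{1/2-\eta}$, and then choose $\varepsilon$ and $R_0$ as in the propositions. We next choose $\gamma$, and finally $\gamma'$. Constants $c,C$ do not depend on $\gamma'$, whereas $C'$ may.

*Step 1: Regularity.* Degrees and weights are bounded, so every configuration of a node and its neighbors has probability at least $c$. This implies (B).

In category 1, reversing all signs shows that main effects are $Q$-orthogonal to pairs. Reversing the signs of one component shows that $Q_{eT}=0$ when $e$ joins different components. So (C) follows from Proposition 1.

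In the other categories, let $d$ be the maximum degree. Then $\|Q_{T^cT}\|_\infty=O(d^2\gamma)$, and $Q_{TT}$ is within $O(d^2\gamma)$, in the same norm, of a diagonal matrix with entries 1 and 2. So (C) holds for small $\gamma$.

*Step 2: A good event.* Let $\nu=n^{-1/2}(\log n)^2$. From now on consider only the trees with at most $n$ edges and the first $\min(n,b^R)$ isolated pairs. These contain $O(n)$ nodes. With probability tending to one:

- **(E1)** In every category, every configuration of a node and its neighbors in $S_\cup$ has empirical frequency within $\nu$ of its probability.
- **(E2)** On every tree, $\|Q_{TT}^{-1}\nabla_T\ell_1(\bar\theta^{(1)})\|_\infty\le\nu$.
- **(E3)** Some isolated pair has sample covariance at least $n^{-1/2}$ in category 1.

Hoeffding's inequality gives (E1). Independence of the pairs and the central limit theorem give (E3).

For (E2), each coordinate is a sample mean of $\sum_j(\tanh\partial_j\bar\theta-X_j)\partial_j\varphi$, where $\varphi$ is supported on $T$ and $\|\varphi\|_2\le C$. The summands are centered, and those of nonadjacent nodes are uncorrelated. The sum therefore has variance at most $C$, and it is bounded by $C\sqrt n$. Bernstein's inequality gives failure probability at most $2e^{-c(\log n)^2}$ per coordinate.

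On (E1), within any of these components, a bounded $\theta$ and any $\delta$, both supported on $T_k$, satisfy
$$\langle\nabla\ell_k(\theta+\delta)-\nabla\ell_k(\theta),\delta\rangle\ge c\sum_e\min(\delta_e^2,|\delta_e|).\tag{A.2}$$
Indeed, $u\{\tanh(z+u)-\tanh z\}\ge c\min(u^2,|u|)$ for bounded $z$. Moreover, some configuration of the neighbors of $j$ has $|\partial_j\delta|\ge\max_{e\ni j}|\delta_e|$, and it has frequency at least $c$.

The rest of the proof is deterministic. Suppose that $\hat\theta$ is a correct local minimizer for some $\lambda\ge0$. Put $\mu=\lambda+\nu$. Let $s_e=a\lambda|\hat\theta_e|_1^{a-1}$ on $S_\cup$, and $s_e=0$ on main effects. Then
$$\nabla_e\ell_k(\hat\theta^{(k)})=-s_e\operatorname{sgn}\hat\theta_e^{(k)}\quad(e\in T_k),\qquad|\nabla_f\ell_1(\hat\theta^{(1)})|\le s_f\tag{A.3}$$
for every individual link $f$. Since $\hat\theta$ is correct, these relations separate over the components of $S_\cup$.

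*Step 3: $\lambda$ is not large.* Consider an isolated pair $f$ in a category $k\ge2$. On its three coordinates, $\nabla\ell_k(0)=O(\gamma'+\nu)$ and $\langle\nabla\ell_k(\hat\theta^{(k)}),\hat\theta^{(k)}\rangle\le0$. By (A.2) at $\theta=0$, these coordinates of $\hat\theta^{(k)}$ are $O(\gamma'+\nu)$. In particular $|\hat\theta_f|_1\le1$, so
$$\lambda/2\le s_f=|\nabla_f\ell_2(\hat\theta^{(2)})|\le C(\gamma'+\nu).$$
Thus $\mu\le C\gamma'$ for large $n$. We fix $\gamma'$ small enough that $\mu$ meets all the smallness requirements below.

*Step 4: Localization.* Every $s_e$ is at most $\lambda^{2/3}$. This is clear for $a=1$. For $a=1/2$, the second derivative of the loss in one coordinate is at most 2. Local minimality along a nonzero coordinate forces $\lambda|\hat\theta_e|_1^{-3/2}/4\le2$, which gives the claim.

Take a component with $m\le\mu^{-3/2}$ edges, and note that $\mu^{-3/2}\le n$. Put $\Delta_e=\max_k|\hat\theta_e^{(k)}-\bar\theta_e^{(k)}|$. By (A.2), (A.3) and (E1),
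$$c\sum_e\min(\Delta_e^2,\Delta_e)\le\sum_e(s_e+C\nu)\Delta_e.$$
For small $\mu$, the terms with $\Delta_e\ge\gamma/2$ can be absorbed on the left. All remaining terms have $s_e\le C\lambda$, except possibly the one individual link. The Cauchy–Schwarz inequality bounds the sum on the left by $C(\mu^2m+\mu^{4/3})<1$. Hence
$$\|\Delta\|_2\le C(\mu\sqrt m+\mu^{2/3})\le C\mu^{1/4}.\tag{A.4}$$
In particular, if $\mu\to0$, the individual link $f$ of the component eventually satisfies
$$s_f\le C'\lambda.\tag{A.5}$$

*Step 5: $\lambda$ is not small.* Here we use isolated nodes as Bento and Montanari (2009) do. For the pair in (E3), $\nabla_f\ell_1(\hat\theta^{(1)})$ equals $-2$ times the sample covariance. If $\lambda\le\nu$, then (A.3) and (A.5) give $C'\lambda\ge n^{-1/2}$. If $\lambda>\nu$, then $\lambda\ge\mu/2$. In both cases, for large $n$,
$$\lambda\ge\mu^{1+\eta}/2.\tag{A.6}$$

*Step 6: Expansion on a tree.* Choose the largest tree with $m\le\mu^{-3/2}$ edges. One exists because $\mu$ is small. Apply Proposition 2 with $W(u)=a\{u+(K-1)\gamma\}^{a-1}$. Together with (A.1), it gives
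$$\Phi(h)\ge cm^{1-2\eta},\qquad\|h\|_\infty\ge cm^{1/2-\eta}.\tag{A.7}$$
Let $\delta=\hat\theta^{(1)}-\bar\theta^{(1)}$ on this tree. Let $\delta_e^*$ be the largest $|\delta_{e'}|$ over indices $e'$ sharing a node with $e$. For $e\in T\cup\{f\}$, Taylor expansion and (E1) give
$$\nabla_e\ell_1(\hat\theta^{(1)})=\nabla_e\ell_1(\bar\theta^{(1)})+(Q\delta)_e+B(x_e;\delta)+O\big(\nu\delta_e^*+(\delta_e^*)^3\big).\tag{A.8}$$
By (A.3) and (A.4), the left side is $-\lambda\bar s_e+O(\lambda\Delta_e)$ for $e\in T$. Multiply by $Q_{TT}^{-1}$, use (E2) for the first term on the right, and bound $B$ and the errors in $\ell_2$. This yields
$$\|\delta+\lambda h\|_\infty\le C(\mu+\mu^2m).\tag{A.9}$$

In the setting of part (ii), $\mu\le C\lambda(\log q)^2$ and $\mu q\le C(\log q)^2$. So the chosen tree is the largest one, and the right side of (A.9) is $O(\lambda(\log q)^4)$. Since $h$ has no main effects, (A.7) proves (ii).

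*Step 7: Proof of part (i).* From equation (A.8) for $f$, subtract $Q_{fT}Q_{TT}^{-1}$ times the equations for $T$. The terms $Q\delta$ cancel, so Proposition 1 gives $|\Phi(\delta)|\le s_f+C(\mu+\|\delta\|_\infty^3)$. By (A.1), (A.4) and (A.9),
$$\lambda^2\Phi(h)\le s_f+C(\mu+\mu^3m^{3/2}).$$
By (A.6), (A.7) and $m\le\mu^{-3/2}$, the left side is at least $c\mu^{2+5\eta}m$. Also $\mu^3m^{3/2}\le\mu^{9/4}m$ and $5\eta<1/8$. For small $\mu$ we conclude that
$$c\mu^{2+5\eta}m\le s_f+C\mu.\tag{A.10}$$

If the chosen tree is not the largest one, then $m\ge c\mu^{-3/2}$. Now (A.10) gives $\mu^{5/8}\le C\mu^{2/3}$, which is false for small $\mu$.

If it is the largest one, then $m\ge cq$ and $\mu\le Cq^{-2/3}\to0$. Now (A.5) and (A.10) give
$$q\le C'\mu^{-1-5\eta}\le C'n^{(1+5\eta)/2}\le C'q^{(1-\zeta/2)(1+\zeta/8)},$$
which is false for large $q$. Hence no correct local minimizer exists. ∎

### Part II: Proofs of propositions

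In this part, constants depend only on $t$ and $b$. Main effects are $Q$-orthogonal to pairs and are omitted. We first choose a convenient basis and prove two lemmas.

Modulo constants, a basis for the span of the pair monomials is given by the following *modes*, where $i\ne l$ range over dimers:

- type 1: $\sigma_i\sigma_l$;
- type 2: $y_i^2$ and $y_i\sigma_l-t_{il}y_i^2$;
- type 3: $y_iy_l$.

An *edge mode* involves one dimer or two adjacent dimers. The edge modes span the edge monomials. The level $|\varphi|$ of a mode is the largest level of its dimers. An edge mode is *vertical* if it has type 1 and joins two different levels. Every mode is even or odd under $\kappa$, and vertical modes are odd.

For a mode $\varphi$ and an edge mode $\psi$, put $M(\varphi,\psi)=Q(\varphi,\psi)/\epsilon_\psi$, where $\epsilon_\psi=2\varepsilon$ for types 1 and 2, and $\epsilon_\psi=2\varepsilon^2$ for type 3. We call $\xi$ the *coordinates* of $h=\sum_\psi\xi_\psi\psi/\epsilon_\psi$, so that $Q(\varphi,h)=(M\xi)_\varphi$.

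An entry of $M$ vanishes unless the two modes share a dimer. If $|\varphi|\le R-2$, row $\varphi$ depends only on the marginal law of levels up to $R-1$. So (3.2) implies
$$M(\varphi,\psi)=0\quad\text{if }|\varphi|\le R-2\text{ and }\varphi,\psi\text{ have opposite parity}.\tag{A.11}$$

**Lemma 1.** *Entrywise, $M=M_0+O(\varepsilon)$. There are numbers $\omega_{il}=\omega_{li}\asymp1$ such that the only nonzero entries of $M_0$ are the following.*

*(a) $M_0(\sigma_i\sigma_l,\sigma_i\sigma_l)=2$, and $M_0(\sigma_i\sigma_l,\sigma_i\sigma_m)=t_{il}t_{im}$ for $l\ne m$.*

*(b) Diagonal entries $1$ at $y_i^2$, $1-t_{il}^2$ at $y_i\sigma_l-t_{il}y_i^2$, and $2\omega_{il}$ at $y_iy_l$.*

*(c) Bounded entries in rows of type 2 and columns of type 3 that share a dimer. If $i\neq m$ are not adjacent, the only such entries in row $y_i\sigma_m$ are $M_0(y_i\sigma_m,y_iy_l)=\omega_{il}t_{lm}$.*

*Proof.* Condition on everything outside dimer $i$. Let $\pi_\sigma$ and $\pi'_y$ be the probabilities of its intact and broken states. Each intact state differs from each broken state in exactly one node. Let $\nabla^i\varphi$ be the value of $\varphi$ in the intact state $\sigma$ minus its value in the broken state $y$. The definitions of $Q$ and $B$ become
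$$\begin{aligned}Q(\varphi,\psi)&=\sum_i\mathrm E\sum_{\sigma,y=\pm1}c_i\,\nabla^i\varphi\,\nabla^i\psi,\\B(\varphi;h)&=-\frac12\sum_i\mathrm E\sum_{\sigma,y=\pm1}c_i\,\frac{\pi_\sigma-\pi_y'}{\pi_\sigma+\pi'_y}\,(\nabla^ih)^2\,\nabla^i\varphi.\end{aligned}\tag{A.12}$$
The displayed ratio is $1+O(\varepsilon)$, and
$$c_i=\frac{\pi_\sigma\pi'_y}{\pi_\sigma+\pi'_y}=(1+O(\varepsilon))\frac{\varepsilon_ie^{yF_i}}{2\cosh G_i},\qquad G_i=\sum_lJ_{li}y_l.\tag{A.13}$$
The leading term of $c_i$ does not depend on $\sigma$. Summands odd in $\sigma$ therefore cancel up to relative order $\varepsilon$.

Given all other variables, a dimer is broken with probability $O(\varepsilon)$. Up to a factor $1+O(\varepsilon)$, we may thus compute the probability of a configuration on a bounded set of dimers by assuming that its outside neighbors are intact. By (3.1), the all-intact configurations are then uniform. If the set contains $l$ and its neighbors, configurations with only $l$ broken have density
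$$(1+O(\varepsilon))\tfrac12\varepsilon_le^{y_lF_l}\tag{A.14}$$
with respect to counting measure for $y_l$ and the uniform law for the other signs. Two broken dimers have probability $O(\varepsilon^2)$.

For columns of types 1 and 2, we may discard configurations in which another relevant dimer is broken, at a cost $O(\varepsilon^2)$ in $Q$. To leading order, the remaining weight at $i$ is $2\varepsilon$ times a probability law. Under this law $\sigma$, $y$ and the signs $y\sigma_l$ are independent, with means $0$, $0$ and $t_{il}$.

The values of $\nabla^i$ on $\sigma_i\sigma_l$, $y_i^2$ and $y_i\sigma_l-t_{il}y_i^2$ are $\sigma\sigma_l$, $-1$ and $t_{il}-y\sigma_l$. On all other modes $\nabla^i$ vanishes unless another dimer is broken. Taking expectations gives the stated columns of types 1 and 2.

For the column $y_iy_l$ we have $\nabla^i(y_iy_l)=-yy_l$, so $l$ must be broken. Further broken dimers contribute $O(\varepsilon^3)$. Averaging (A.14) over $\sigma_i$ gives a factor $\cosh J_{li}$, which cancels $\cosh G_i$ in (A.13). After summation over $\sigma$, the leading weight is
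$$\tfrac12\varepsilon_i\varepsilon_l\exp\Big\{\sum_{m\ne i,l}(yJ_{im}+y_lJ_{lm})\sigma_m\Big\}.$$
Denote its total mass by $2\varepsilon^2\omega_{il}$. This is symmetric in $i$ and $l$, and the two dimers together give the diagonal entry $2\omega_{il}$.

At dimer $i$, rows containing $\sigma_i$ give summands odd in $\sigma$, and other rows of type 3 need a further broken dimer. The remaining rows have type 2. If $J_{im}=0$, then $y_l\sigma_m$ has mean $t_{lm}$ under the normalized weight, which gives (c). ∎

**Lemma 2.** *Let $z$ be the restriction of $M\xi$ to edge modes.*

*(a) $\|\xi\|_2\le C\|z\|_2$.*

*(b) If the edge mode $\varphi$ is not vertical and has level $r$, then*
$$|\xi_\varphi|\le C\max_{r-1\le|\psi|\le r+1}|z_\psi|+C\varepsilon\max_{r-2\le|\psi|\le r+2}|\xi_\psi|.$$

*(c) If the edge mode $\varphi$ is even and $|\varphi|\le2$, then $|\xi_\varphi|\le C\|z\|_\infty$.*

*Proof.* On edge modes, $M_0$ is block triangular by type. Its type 1 block is the sum over $i$ of the matrices $I-\operatorname{diag}(t_{il}^2)+(t_{il}t_{im})_{l,m}$, and so is at least $2(1-t^2)I$. Its other diagonal blocks are diagonal matrices bounded below. Each row and column of $M$ has boundedly many nonzero entries. So (a) follows for small $\varepsilon$.

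Rows of $M_0$ of type 3, and nonvertical rows of type 1, are diagonal. Solving these rows, and then the rows of type 2, gives (b).

For (c), let $m_r$ be the largest absolute even coordinate of level at most $r$. Even modes are not vertical. Applying (b) to the even part of $\xi$ and using (A.11), we get
$$m_r\le C\|z\|_\infty+C\varepsilon m_{r+2}\qquad(r\le R-3).$$
By (a), $m_R\le Cb^{R/2}\|z\|_\infty$. Iteration gives $m_2\le C\{1+(C\varepsilon)^{R/2-2}b^{R/2}\}\|z\|_\infty$. This proves (c) once $C\varepsilon b\le1$. ∎

**Proof of Proposition 1.** Let $h$ be supported on edges, with $|Q(x_e,h)|\le1$ for every edge $e$. We must show that $|Q(x_e,h)|\le5t$ for every absent edge. Write $h=h^\circ+h'$, where $h^\circ$ is the average of $h$ over $\Gamma$. On edges, $|Q(x_e,h^\circ)|\le1$ and $|Q(x_e,h')|\le2$.

*The invariant part.* In $Q(x_e,h^\circ)$ we may replace $x_e$ by its average over $\Gamma$. A node of a block $v\ne0$ is a linear combination of $A_v,\tilde A_v$, which are negated only by the generator $g_{v^\uparrow}$, and $D_v,\tilde D_v$, which are negated only by $g_v$. At the root, $\sigma_{0\pm}$ are negated only by $g_0$, and each of $y_{0\pm}$ has its own generator.

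Distinct nonadjacent blocks share no generator. So an absent edge averages to zero unless it joins $0+$ to $0-$, in which case it averages to
$$\varphi_0=\sigma_{0+}\sigma_{0-}.$$
This mode is even, and its row of $M_0$ vanishes. By (A.11) and Lemma 2(c), $Q(\varphi_0,h^\circ)=O(\varepsilon)$.

*The remaining part.* Let $\xi'$ be the coordinates of $h'$. The group $\Gamma$ acts on edge modes by signed permutations that preserve type and commute with $M$. Decompose $\xi'$ according to the nontrivial characters of $\Gamma$.

Each such character equals $-1$ at some generator. The corresponding components of $\xi'$ and $M\xi'$ are supported on the boundedly many edge modes not fixed by that generator. Since the component of $M\xi'$ has bounded entries, Lemma 2(a) bounds the component of $\xi'$. Any one mode is fixed by all but boundedly many generators, so it occurs in boundedly many components. Hence $\|\xi'\|_\infty\le C$.

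A mode of type 3 is a signed average of four monomials. Its row therefore gives $\omega_{il}|\xi'_{y_iy_l}|\le1+O(\varepsilon)$. Now let $i\ne m$ be nonadjacent. By Lemma 1, $Q(\sigma_i\sigma_m,h')$ and $Q(y_iy_m,h')$ are $O(\varepsilon)$, while
$$|Q(y_i\sigma_m,h')|\le\sum_{l\text{ adjacent to }i}|t_{lm}|+O(\varepsilon)\le2t+O(\varepsilon).$$
The last inequality holds because the common neighbors of $i$ and $m$ lie in one block. The same bound holds for $\sigma_iy_m$.

Every absent edge has the form $x_e=(\sigma_i\pm y_i)(\sigma_m\pm y_m)$. Adding the two parts gives $|Q(x_e,h)|\le4t+O(\varepsilon)\le5t$. ∎

**Proof of Proposition 2.** Normalize so that $\|\bar s\|_\infty=W(\varepsilon^2/4)=1$. Let $\xi$ be the coordinates of $h$, and let $z=M\xi$ on edge modes. Then $\|z\|_\infty\le2$.

*Step 1: The recursion.* The vector $\bar s$, and hence $h$, is invariant under all symmetries. These include $\Gamma$, the automorphisms of the tree, and the exchange of the root dimers. The vertical part of $h$ therefore has the form
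$$\frac1{2\varepsilon}\sum_{w\ne0}b^{-|w|/2}u_{|w|}\,D_{w^\uparrow}A_w$$
for some numbers $u_1,\dots,u_R$.

Let $z_r$ be the value of $z$ at $\sigma_{v+}\sigma_{w+}$, where $|w|=r$ and $v=w^\uparrow$. It is the average of $\bar s$ over the four edges between these dimers. For $r<R$ their weights come in opposite pairs, so $z_r=0$. For $r=R$, two have weight $\varepsilon^2/4$ and only one is negative, so $z_R\ge1/4$.

Let $L_r=\max_{s\le r}|u_s|$. Let $P_r$ be the maximum of $b^{|\varphi|/2}|\xi_\varphi|$ over nonvertical edge modes of level at most $r$. Put $N_r=\max(L_r,P_r)$, with $N_r=N_R$ for $r>R$. Lemma 1(a) and Lemma 2(b) give
$$d_ru_r+2t^2(u_{r-1}+u_{r+1})=b^{r/2}z_r+O(\varepsilon N_{r+1}),\tag{A.15}$$
$$P_r\le C_*b^{r/2}+C\varepsilon N_{r+2}.\tag{A.16}$$
Here $C_*\ge1$ is a constant and $u_0=u_{R+1}=0$. The diagonal coefficients are $d_1=2+t^2$, $d_R=2+2t^2$, and $d_r=2+3t^2-t^2/b$ otherwise.

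*Step 2: Growth toward the root.* We show by downward induction on $r$ that
$$L_r\ge b^{r/2}/16,\qquad N_r\le32C_*L_r,\qquad L_{r+1}\le(2/t^2)L_r\ \text{ if }r<R.\tag{A.17}$$
At $r=R$, (A.16) gives $N_R\le\max(L_R,2C_*b^{R/2})$. Then (A.15) gives $b^{R/2}/4\le3L_R+b^{R/2}/16$, and the first two claims follow.

For $r<R$, (A.15) gives $2t^2L_{r+1}\le3L_r+C\varepsilon N_{r+1}$. By the induction hypothesis, the last term is at most $t^2L_{r+1}/2$ for small $\varepsilon$. This proves the third claim. The first follows because $\rho>1$. Finally, (A.16) gives $P_r\le16C_*L_r+O(\varepsilon)L_r$, which proves the second.

Put $x_*=u_1/\sqrt b$. By (A.17),
$$|x_*|\ge\rho^{R-1}/16,\qquad\|\xi\|_\infty\le C|x_*|.\tag{A.18}$$
Choose $R_0\ge10$ with $\rho^{R_0-1}\ge16/\varepsilon$. Lemma 2(b) then shows that all nonvertical coordinates are $O(\varepsilon|x_*|)$.

*Step 3: The second-order source.* Let $h_1=2\varepsilon h/x_*$, so that $D_0A_o$ has coefficient 1 in $h_1$. The coefficients of $h_1$ on vertical modes and on modes of type 3 are $O(1)$. All its other coefficients are $O(\varepsilon)$. By (A.12), $B(\varphi;h_1)=O(\varepsilon)$ for every mode, and $B(\varphi;h_1)=O(\varepsilon^2)$ for type 3.

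Take $i=o+$, $l=0+$ and $\varphi_1=y_i\sigma_l-ty_i^2$. Let $a_m$ be the coefficient in $h_1$ of the vertical mode $\sigma_i\sigma_m$, so that $a_l=1$. When no neighbor of $i$ is broken, $\nabla^ih_1=\sigma\sum_ma_m\sigma_m+O(\varepsilon)$. Dimer $l$ contributes only $O(\varepsilon^2)$ to $B(\varphi_1;h_1)$. Using the independent signs $y\sigma_m$ from the proof of Lemma 1, we obtain
$$\begin{aligned}B(\varphi_1;h_1)&=\varepsilon\,\mathrm E\Big[\Big(\sum_ma_m\,y\sigma_m\Big)^2(y\sigma_l-t)\Big]+O(\varepsilon^2)\\&=2\varepsilon(1-t^2)\sum_{m\ne l}a_mt_{im}+O(\varepsilon^2).\end{aligned}$$
The last sum equals $t+2tu_2/u_1$. By (A.15) at $r=1$, this is $-2/t+O(\varepsilon)$.

*Step 4: The response at the root.* Let $h_2$ be supported on edges and solve $Q(\varphi,h_2)=B(\varphi;h_1)$ for all edge modes $\varphi$. It is invariant under all symmetries, and averaging $x_f$ over $\Gamma$ gives
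$$\Phi(h_1)=B(\varphi_0;h_1)-Q(\varphi_0,h_2).$$

By Lemma 2(c), the even coordinates of $h_2$ of level at most 2 are $O(\varepsilon)$. By (A.11), only these enter the even rows of level at most 1. The only even edge mode of type 3 containing $o+$ is $y_{o+}y_{o-}$, and its row shows that its coordinate is $O(\varepsilon^2)$. Row $\varphi_1$ then shows that the coordinate of $\varphi_1$ is $-4\varepsilon/t+O(\varepsilon^2)$.

Symmetry excludes terms odd in $y_{0+}$. So the even terms of $h_2$ that involve dimer $0+$ are
$$\{-2/t+O(\varepsilon)\}\,\sigma_{0+}\tilde A_o+O(1)\,y_{0+}^2.$$
We evaluate (A.12) at this dimer, where $\nabla^{0+}\varphi_0=\sigma\sigma_{0-}$. Given all other dimers, $\sigma_{0-}$ has mean
$$\frac{\sinh(\alpha\tilde A_o)}{\cosh(\alpha\tilde A_o)+\varepsilon}.$$
This vanishes if block $o$ is intact. By (A.14), exactly one dimer of that block is broken with probability $2\varepsilon+O(\varepsilon^2)$. In that case $\tilde A_o=\pm1$, the mean is $t\tilde A_o+O(\varepsilon)$, and $\sum_{\sigma,y}c_{0+}=2\varepsilon/\cosh\alpha+O(\varepsilon^2)$. The term $y_{0+}^2$ gives a summand odd in $\sigma$, and so contributes $O(\varepsilon^3)$. Adding the equal contribution of dimer $0-$ gives
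$$Q(\varphi_0,h_2)=2\cdot2\varepsilon\cdot\frac{2\varepsilon}{\cosh\alpha}\cdot t\cdot\Big(-\frac2t\Big)+O(\varepsilon^3)=-\frac{16\varepsilon^2}{\cosh\alpha}+O(\varepsilon^3).$$

For the other term, $\nabla^{0+}h_1=\sigma A_o+O(\varepsilon)$. The leading summand of $B(\varphi_0;h_1)$ is thus odd in $\sigma$. As before, only configurations with a broken dimer in block $o$ contribute. Hence $B(\varphi_0;h_1)=O(\varepsilon^3)$.

It follows that $\Phi(h_1)\ge\varepsilon^2$ for small $\varepsilon$. Therefore $\Phi(h)\ge x_*^2/4$, and (A.18) completes the proof. ∎
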